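# The optimal penalty in finite-sample bounds on the Bayes risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite-sample forms of the Cover–Hart inequality relate the nearest neighbor (NN) risk to the Bayes risk, with a penalty that fades on hard problems. We determine how well any method can bound the Bayes risk in the same setting: Hölder class probabilities on a metric space, and an arbitrary distribution of the observations. We construct a confidence interval whose length has the optimal exponent at every level of difficulty. It follows that the smallest possible penalty is $n^{-\theta+o(1)}$, where $\theta=\min\{2/(D+4),\,3/(2D+4),\,(D+1)/D^2\}$ and $D$ is the dimension divided by the Hölder exponent. For $D>4$, this is smaller by a power of $n$ than what the risk of any classification rule can achieve.

*Keywords:* Nearest neighbor; Bayes risk; Risk bounds; Finite sample; Tolerant testing

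## 1. Introduction

The nearest neighbor (NN) rule gives a new observation the class of the closest point in a reference sample. It is also a tool for measuring the difficulty of a problem. Cover and Hart (1967) showed that, with $c$ classes, its limiting risk lies between the Bayes risk $P^*$ and $2P^*-cP^{*2}/(c-1)$. Its performance therefore yields bounds on $P^*$. With a finite sample such bounds require an assumption, since no estimate of $P^*$ has a distribution-free rate of convergence (Antos et al., 1999).

Drakopoulos (1995) assumed Hölder continuous class probabilities on a metric space and left the distribution of the observations free. He obtained the Cover–Hart inequality with an additive penalty. Nock and Sebban (2001) proved, under mild conditions, that the penalty can be multiplied by $1-cP^*/(c-1)$. It thus disappears as the problem approaches pure noise. Their stated motivation was to compute bounds on $P^*$, and their result raises two questions. How tightly can a finite sample bound $P^*$, as a function of the difficulty of the problem? Is their fading penalty the best one possible?

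Later work covers neighboring cases. Noshad et al. (2019) estimate $P^*$ when the class densities are smooth. Worst-case rates for the related $L_1$ functionals were studied by Lepski et al. (1999) in white noise and by Jiao et al. (2018) on finite sets. The closest results concern *tolerant testing*, where one must tell a small distance from a larger one. Canonne et al. (2022) solve this problem on finite sets, up to a logarithm. Kania et al. (2025) find three regimes in the Gaussian sequence model and in smooth white noise and density models. These models do not combine a continuity assumption on the class probabilities with an unknown, unrestricted distribution of the observations.

We answer both questions up to factors $n^{o(1)}$, for any fixed number of classes. A single confidence interval adapts to the unknown difficulty (Theorem 3), and its exponent cannot be improved at any level of difficulty (Theorem 4). On hard problems there are up to four regimes. One of them has, to our knowledge, no counterpart in earlier work. It arises because information about $P^*$ can be extracted at distances much smaller than the spacing of the sample. In high dimension this regime determines the optimal penalty, and it places that penalty out of reach of every classification rule (Corollary 5).

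## 2. Definitions and related theorems

Let $\boldsymbol X$ be a space with metric $d$. A *problem* is the law of a pair $(X,\Theta)$ in $\boldsymbol X\times\{1,\dots,c\}$, with $c\ge2$. We write $\mu$ for the law of $X$, and $a_i(x)=\Pr(\Theta=i\mid X=x)$. The sample $\boldsymbol S$ consists of $n$ independent copies of $(X,\Theta)$. Statistics may use auxiliary randomness. The Bayes risk and the *advantage* over guessing are

$$P^*=1-E\max_i a_i(X),\qquad \gamma=1-\frac{cP^*}{c-1}\in[0,1].$$

A problem is hard when $\gamma$ is small, and easy when $P^*$ is small.

Fix $K>0$ and $0<\alpha\le1$, and put $\rho=Kd^\alpha$. From now on, distances, balls and Lipschitz constants refer to the metric $\rho$. Our only hypothesis on the problem is Hölder continuity.

**(H)** $|a_i(x)-a_i(y)|\le\rho(x,y)$ for all $i,x,y$.

Nothing is assumed about $\mu$. The space is described by an exponent $D>0$, through one of two conditions.

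**(C)** For $0<r\le1$, at most $A_0r^{-D}$ balls of radius $r$ suffice to cover $\boldsymbol X$.

**(R)** Some Borel probability measure gives every ball of radius $r\le1$ a mass between $r^D/A_0$ and $A_0r^D$. Moreover, there are points $x_0,x_1$ with $\rho(x_0,x_1)\ge3$.

Condition (C) is used for upper bounds and (R) for lower bounds. Condition (R) implies (C), with another constant. The distance condition in (R) is needed only for easy problems. The unit cube of $\mathbb R^k$, with $K\ge3$, satisfies both conditions with $D=k/\alpha$.

**Theorem 1** (Nock and Sebban, 2001). *Assume (H). If $c>2$, assume also that the probabilities of the non-Bayes classes at a point and at its NN have nonnegative covariance on average. Let $P$ be the NN risk, with the positions in $\boldsymbol S$ fixed and their classes averaged out. Let $\kappa=\sup_x\rho(x,\boldsymbol S)$. Then*

$$P^*\le P\le 2P^*-\frac{c}{c-1}P^{*2}+\kappa\Big(1-\frac{cP^*}{c-1}\Big).\tag{1}$$

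We call $\kappa$ the *penalty*. Under (R), the penalty in Theorem 1 is at least of order $n^{-1/D}$. In terms of $\Gamma=1-cP/(c-1)$, inequality (1) reads

$$\gamma^2-\frac{c}{c-1}\,\kappa\gamma\le\Gamma\le\gamma.\tag{2}$$

A quantity satisfying (1) therefore separates advantage $t$ from advantage $t^2/4$ as soon as $t\ge4\kappa$. This is a tolerant testing problem. Its discrete version is understood.

**Theorem 2** (Canonne et al., 2022). *Let $s$ be at most a small constant times $t$. To decide whether two unknown distributions on $N$ points are at $L_1$ distance at most $s$ or at least $t$, a number of samples of order*

$$\frac{\sqrt N}{t^2}+\frac{N^{2/3}}{t^{4/3}}+N\frac{s}{t^2}+N\Big(\frac{s}{t^2}\Big)^2$$

*is sufficient. It is also necessary, up to a factor $\log N$.*

Suppose that we cut $\boldsymbol X$ into about $t^{-D}$ cells and apply Theorem 2 with $s=t^2/4$. The test then needs $t$ to be at least of order $n^{-1/D}$. Both known approaches thus stop at the same scale. Neither theorem is used in our proofs.

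## 3. Improved results

We write $u\lesssim v$ for $u\le Cv$. Constants may depend on $A_0$, $D$, $c$, and on the parameters $\eta$ and $\beta$ below. Put

$$\varepsilon=n^{-1/(D+2)},\qquad \delta=n^{-1/D},\qquad \tau=n^{-2/(D+4)}+n^{-3/(2D+4)},$$

and define

$$W_n(s)=\tau+\Big(\frac{s\delta}{n}\Big)^{1/(D+2)}+\min\{\sqrt{s\varepsilon},\,\varepsilon\},\qquad V_n(p)=p^{(D+1)/(D+2)}\,\varepsilon+\frac1n .$$

The function $W_n$ governs hard problems and $V_n$ governs easy ones. Both are of order $\varepsilon$ when their argument is of order one.

**Theorem 3.** *Assume (C), and let $0<\eta<1$. There is an interval $I$, computed from $\boldsymbol S$, such that for every problem satisfying (H), with probability at least $1-\eta$,*

$$P^*\in I\qquad\text{and}\qquad |I|\lesssim\min\{W_n(\gamma),\,V_n(P^*)\}.$$

**Proof.** We may assume that $n$ is large. For $1\le l\le n$, choose the centers of a cover by $\lesssim2^{lD}$ balls of radius $2^{-l}$. Link each point of $\boldsymbol X$ to a nearest center of level $n$, and each center of level $l+1$ to a nearest center of level $l$. Ties are broken in a fixed order. The points with a common ancestor at level $l$ form a cell of a partition $\Pi_l$. Set $\Pi_0=\{\boldsymbol X\}$.

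These partitions are nested, and $|\Pi_l|\lesssim2^{lD}$. A 1-Lipschitz function with values in $[-1,1]$ varies by at most $4\cdot2^{-l}$ on a cell of $\Pi_l$.

*Step 1: easy problems.* Let $l\ge4$. On each cell of $\Pi_l$, predict the Bayes class of one of its points. The excess error at any $x$ is at most $8\cdot2^{-l}\le1/2$. Where the excess is positive, two classes have probabilities within $1/2$ of each other and one is the largest, so the local Bayes error is at least $1/4$. This classifier therefore has risk at most $(1+32\cdot2^{-l})P^*$.

There are $\exp(O(2^{lD}))$ classifiers that are constant on the cells of $\Pi_l$. Apply Bernstein's inequality and a union bound over these classifiers and over $l$. With probability at least $1-\eta/2$, each such classifier, of risk $p$ say, has empirical error within

$$C\Big(\sqrt{p\,2^{lD}/n}+2^{lD}/n\Big)\le2^{-l}p+C'2^{l(D+1)}/n$$

of $p$. Let $\widehat P_l$ be the least empirical error at level $l$. On this event, $p=P^*$ satisfies

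$$|\widehat P_l-p|\le C_0\big(2^{-l}p+2^{l(D+1)}/n\big)\qquad(4\le l\le n).\tag{3}$$

Let $I_1$ be the interval of all $p\in[0,1]$ satisfying (3). If $p$ and $P^*$ both belong to $I_1$ and $C_02^{-l}\le1/2$, then

$$|p-P^*|\lesssim2^{-l}P^*+2^{l(D+1)}/n.$$

Taking $2^l\asymp\max\{1,(nP^*)^{1/(D+2)}\}$ gives $|I_1|\lesssim V_n(P^*)$.

*Step 2: reduction for hard problems.* Define

$$\Phi(s)=s+\sqrt{s\varepsilon}+(s\delta/n)^{1/(D+2)}+\tau .$$

We shall prove the following claim.

> Let $Y\in\{-1,1\}$ and suppose that $f(x)=E(Y\mid X=x)$ is 1-Lipschitz. Put $t=\|f\|_1=\int|f|\,d\mu$. For any fixed confidence level, there is a statistic $L\ge0$ of $n$ copies of $(X,Y)$ such that, with that confidence,
> $$L\le t\lesssim\Phi(L).\tag{4}$$

To see that this suffices, generate for each class $i$ a sign with conditional mean $\mathbf 1\{\Theta=i\}-1/c$. Apply the claim to $f_i=a_i-1/c$ at confidence $1-\eta/(2c)$, and call the result $L_i$. Since $\sum_if_i=0$, we have $\gamma\le\sum_i\|f_i\|_1\le2c\gamma$. Hence $L_*=\sum_iL_i/(2c)$ satisfies

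$$L_*\le\gamma\le C\Phi(L_*)\tag{5}$$

with probability at least $1-\eta/2$.

Let $I_2$ be the interval of Bayes risks allowed by (5), and set $I=I_1\cap I_2$. If $\gamma\le\varepsilon$, then $|I_2|\lesssim\Phi(\gamma)\lesssim W_n(\gamma)$. If $\gamma>\varepsilon$, then $|I_1|\lesssim\varepsilon\le W_n(\gamma)$. It remains to prove (4).

We may assume that we have a pilot sample of size $n$ and four further independent samples, of Poisson sizes with means $n,n,n$ and $4n$. For $D>4$ we also use a fifth one, with mean $n$. Indeed, $10n$ observations supply all of them with probability $1-o(1)$, and rescaling $n$ only changes constants.

Order the cells of $\Pi_n$ so that every cell of every $\Pi_l$ is a run of consecutive cells. Attach an independent uniform mark to each observation, and use the marks to order observations within a cell of $\Pi_n$. We keep the notation $\mu$ for the law of a marked observation. Every cell is now an interval for this order, and the quantile of an observation is uniform on $[0,1]$.

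For a set $B$, let $p_B=\mu(B)$ and let $f_B$ be the mean of $f$ on $B$. For a partition $\mathcal P$, let $f_{\mathcal P}$ equal $f_B$ on each $B\in\mathcal P$. Null sets are ignored.

Let $\mathcal A=\Pi_l$ with $l=\lceil\log_2(1/\varepsilon)\rceil$. Define a refinement $\mathcal B'$ of $\mathcal A$ as follows.

- If $D\le4$, take $\mathcal B'=\Pi_l$ with $l=\lceil\log_2n^{2/(D+4)}\rceil$.
- If $D>4$, cut the order at the pilot points. This gives a partition $\mathcal B$ into $n+1$ *blocks*, as in Tukey (1947). Take for $\mathcal B'$ the common refinement of $\mathcal A$ and $\mathcal B$.

In both cases $N=|\mathcal B'|\lesssim\min\{n,n^{2D/(D+4)}\}$. Means and variances of the statistics below are conditional on the pilot sample. Each statistic has mean $O(t)$ and controls one range of scales of $f$.

*Step 3: coarse scales.* We use the held-out accuracy of a histogram classifier, in the spirit of Gerber et al. (2023). For $A\in\mathcal A$, let $Z_A$ and $Z_A'$ be the sums of the labels in $A$ in two Poisson samples of mean size $n$. Set

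$$T_1=\frac1n\sum_A\operatorname{sign}(Z_A)\,Z'_A,\qquad m_1=ET_1=\sum_Av_A\,E\operatorname{sign}(Z_A),$$

where $v_A=p_Af_A$. Clearly $m_1\le t$. Chebyshev's inequality gives $v_A^2\operatorname{Var}(\operatorname{sign}Z_A)\le4p_A/n$. By independence of the cells,

$$\operatorname{Var}T_1\le\sum_A\big(p_A/n+v_A^2\operatorname{Var}(\operatorname{sign}Z_A)\big)\le5/n.$$

The sign of a sum of $j\ge1$ independent signs of mean $b\ge0$ has expectation $\gtrsim\min\{1,b\sqrt j\}$. For odd $j$, this follows because its derivative in $b$ is $j\binom{j-1}{(j-1)/2}((1-b^2)/4)^{(j-1)/2}$. For even $j$, the expectation is the same as for $j-1$.

If $np_A\ge1$, the cell $A$ receives at least $np_A/2$ points with probability $\gtrsim1$. Otherwise it is nonempty with probability at least $np_A/2$. In both cases,

$$v_A\,E\operatorname{sign}(Z_A)\gtrsim\min\{|v_A|,\,v_A^2/g_A\},\qquad g_A=\sqrt{1+np_A}/n.$$

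Since $|\mathcal A|\lesssim n\varepsilon^2$, we have $\sum_Ag_A\le\sqrt{|\mathcal A|(|\mathcal A|+n)}/n\lesssim\varepsilon$. The Cauchy–Schwarz inequality gives

$$\|f_{\mathcal A}\|_1=\sum_A|v_A|\lesssim m_1+\sqrt{\varepsilon m_1}.\tag{6}$$

*Step 4: intermediate scales.* Take a main sample of mean size $n$ and a sample of *controls* of mean size $4n$. Keep a cell $A\in\mathcal A$ if it contains at least $\ln^2n$ controls. Apply Chernoff bounds, separately for $np_A$ above and below $\frac12\ln^2n$. With probability $1-o(1)$, every kept cell has at least as many controls as main points, and every discarded cell has $np_A\le\ln^2n$.

Give each main point of a kept cell its own control from that cell, and subtract the control's label from its label. For the analysis, condition on the numbers of controls and extend the controls of each kept cell to an infinite independent sequence. This changes the statistic below only on an event of probability $o(1)$.

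Let $B\in\mathcal B'$ lie in a kept cell $A$. The differences observed in $B$ have mean $\Delta_B=f_B-f_A$, and $|\Delta_B|\lesssim\varepsilon$. Let $h_B$ be half their number, rounded down. Let $\bar Z_B$ and $\bar Z_B'$ be the averages of two disjoint groups of $h_B$ differences. Define

$$T_2=\frac1{n\varepsilon}\sum_Bh_B\bar Z_B\bar Z'_B,\qquad m_2=ET_2=\frac1{n\varepsilon}\sum_B(Eh_B)\Delta_B^2,$$

where a term with $h_B=0$ is zero.

The terms are independent. Given $h_B$, the term $h_B\bar Z_B\bar Z'_B$ has mean $h_B\Delta_B^2$ and variance at most $16+8h_B\Delta_B^2$. For Poisson counts,

$$Eh_B\asymp\frac{(np_B)^2}{1+np_B},\qquad\operatorname{Var}h_B\lesssim Eh_B .$$

It follows that

$$m_2\lesssim\sum_Bp_B|\Delta_B|\le2t,\qquad\operatorname{Var}T_2\lesssim\frac N{(n\varepsilon)^2}+\frac{m_2}{n\varepsilon}.$$

Summing over the kept cells, we also have

$$\Big(\sum_Bp_B|\Delta_B|\Big)^2\le\sum_B\frac{np_B^2\Delta_B^2}{1+np_B}\;\sum_B\frac{1+np_B}n\lesssim\varepsilon m_2 .$$

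The discarded cells have total mass $\lesssim\varepsilon^2\ln^2n$. Therefore

$$\|f_{\mathcal B'}-f_{\mathcal A}\|_1\lesssim\sqrt{\varepsilon m_2}+\varepsilon^3\ln^2n.\tag{7}$$

*Step 5: scales below the spacing of the sample.* This step is used only when $D>4$. For a block $B\in\mathcal B$, let $l_B$ be the largest $l\le\lceil\log_2(1/\delta)\rceil$ such that $B$ lies in one cell of $\Pi_l$. Put $R_B=2^{-l_B}\ge\delta/2$.

At most $|\Pi_{l+1}|$ blocks meet two cells of $\Pi_{l+1}$, and there are $n+1$ blocks in all. So, for each $l$, the number of blocks with $l_B=l$ is $\lesssim2^{lD}$.

Let $r_j=2^{-j}\delta$ for $0\le j\le J$, where $J$ is the first index with $r_J\le n^{-3/(2D+4)}$. Fix $j$, and cut each block $B$ along $\Pi_{l_B+j}$ into $k_B$ *pieces*. Call the resulting partition $\mathcal C_j$. Blocks and cells are intervals, so the blocks with $l_B=l$ have $\lesssim2^{(l+j)D}$ pieces in total. Summing geometric series gives

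$$\sum_BR_B^2\lesssim n\delta^2,\qquad\sum_BR_Bk_B\lesssim\delta/r_j^D.\tag{8}$$

Call a block *regular* if $\lambda\le np_B\le1/\lambda$. The block containing a given point is irregular with probability at most $2\lambda+2e^{-1/(2\lambda)}$. Also $E\sum_Bp_B^2=2/(n+2)$. Choose $\lambda$ to be a small constant. By Markov's inequality, with any prescribed confidence the pilot sample satisfies

$$\sum_{B\text{ irregular}}\int_B|f|\,d\mu\le t/4,\qquad\sum_Bp_B^2\lesssim1/n.\tag{9}$$

On this event, (8) and the Cauchy–Schwarz inequality give

$$\|f-f_{\mathcal C_j}\|_1\le4\cdot2^{-j}\sum_Bp_BR_B\lesssim r_j.\tag{10}$$

Now use the last Poisson sample. If a block $B$ receives fewer than four points, put $H_B=0$. Otherwise use its first four points to form

$$H_B=\mathbf 1\{X_1\text{ and }X_2\text{ lie in the same piece}\}\,(Y_1-Y_3)(Y_2-Y_4).$$

Close pairs are combined with a coarser local correction also by Dobriban et al. (2026), for variance estimation. Here we set

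$$T_{3,j}=\frac1n\sum_B\frac{H_B}{R_B},\qquad m_{3,j}=ET_{3,j}.$$

The terms are independent and bounded, so $\operatorname{Var}T_{3,j}\lesssim1/(n\delta^2)$. Let $\pi_B\le np_B$ be the probability that $B$ receives at least four points. With $F$ ranging over the pieces of $B$,

$$EH_B=\pi_B\sum_F(p_F/p_B)^2(f_F-f_B)^2 .$$

Put $e_B=\sum_Fp_F|f_F-f_B|\le2\int_B|f|\,d\mu$. Since $|f_F-f_B|\le4R_B$,

$$0\le m_{3,j}\le4\sum_Be_B\le8t.$$

On a regular block, $\pi_B\gtrsim1$ and $p_B\asymp1/n$, so $EH_B\gtrsim n^2e_B^2/k_B$. By (8),

$$\Big(\sum_{B\text{ regular}}e_B\Big)^2\le\sum_{B\text{ regular}}\frac{e_B^2}{R_Bk_B}\;\sum_BR_Bk_B\lesssim\frac{m_{3,j}\,\delta}{n\,r_j^D}.$$

Now $t\le\|f_{\mathcal B}\|_1+\sum_Be_B+\|f-f_{\mathcal C_j}\|_1$, and $\|f_{\mathcal B}\|_1\le\|f_{\mathcal B'}\|_1$. By (9), irregular blocks contribute at most $t/2$ to the middle sum. Together with (10), this gives, for every $j$,

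$$t\lesssim\|f_{\mathcal B'}\|_1+r_j\Big(1+\sqrt{m_{3,j}/b_{3,j}}\Big),\qquad b_{3,j}=nr_j^{D+2}/\delta .\tag{11}$$

*Step 6: combining the scales.* Put $b_1=n^{-1/2}$ and $b_2=\sqrt N/(n\varepsilon)$. We have $b_{3,J}\asymp1/(\delta\sqrt n)$, and $b_{3,j}$ grows geometrically as $j$ decreases. The failure probabilities in Chebyshev's inequality are therefore summable. With any prescribed confidence, all the triples $(T,m,b)$ defined above satisfy

$$|T-m|\le m/2+C_1b .$$

They also satisfy $m\le C_2t$. Define

$$L=\frac1{2C_2}\max_{(T,b)}\,(T-C_1b)_+ .$$

Then $L\le t$, and $m\lesssim L+b$ for every triple.

Each of $b_1$, $\sqrt{\varepsilon b_1}$, $\sqrt{\varepsilon b_2}$ and $\varepsilon^3\ln^2n$ is $\lesssim n^{-2/(D+4)}$. Hence (6) and (7) yield

$$\|f_{\mathcal B'}\|_1\lesssim L+\sqrt{\varepsilon L}+n^{-2/(D+4)} .$$

If $D\le4$, then $\|f-f_{\mathcal B'}\|_1\lesssim n^{-2/(D+4)}$, and (4) follows.

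Let $D>4$. If $L>b_{3,0}=\delta$, use (11) with $j=0$. Its last term is then $\lesssim L$. Otherwise use the largest $j\le J$ with $b_{3,j}\ge L$. The last term of (11) is then

$$\lesssim r_j\lesssim n^{-3/(2D+4)}+(L\delta/n)^{1/(D+2)}.$$

This proves (4). $\square$

The next theorem shows that neither $W_n$ nor $V_n$ can be reduced by a power of $n$. This remains true for an interval designed for one particular level of difficulty.

**Theorem 4.** *Assume (R), let $\beta>0$, and let $n$ be large enough. Suppose that an interval $I$ contains $P^*$ with probability at least $0.9$ on every problem satisfying (H). Then, for all $s,p\in[0,1]$:*

1. *on some such problem with $\gamma\le s$, we have $|I|\ge n^{-\beta}W_n(s)$ with probability at least $1/2$;*
2. *on some such problem with $P^*\le p$, we have $|I|\ge n^{-\beta}V_n(p)$ with probability at least $1/2$.*

**Proof.** We work with signs $Y$ of conditional mean $f$, and with finitely supported $\mu$. It suffices that $f$ be 1-Lipschitz on the support, since it then extends to a 1-Lipschitz function from $\boldsymbol X$ to $[-1,1]$. Set

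$$a_1=(1+f)/c,\qquad a_2=(1-f)/c,\qquad a_i=1/c\quad(i>2).\tag{12}$$

This problem satisfies (H), and $\gamma=\|f\|_1/(c-1)$. Its sample can be simulated from that of $(X,Y)$.

Call $(s,t)$ *confusable* if there are two priors, supported respectively on $\|f\|_1\le s$ and on $\|f\|_1\ge t$, under which the laws of the sample are within $0.1$ in total variation. It is enough to obtain distance $0.05+o(1)$ with each inequality holding with prior probability $0.99$, because we may then condition the priors.

Let $\xi>0$ be a small constant and $C$ a large one. We show that the following pairs are confusable.

- **(a)** $(0,\ \xi n^{-2/(D+4)})$.
- **(b)** $(0,\ \xi n^{-3/(2D+4)})$, if $D>4$.
- **(c)** $(Cr^2/R,\ r/3)$, where $R=n^{-(1+\beta)/(D+2)}$ and $0<r\le\xi R$.
- **(d)** $(Cr^{D+2}/R^{D+1},\ r/3)$, if $D>4$, where $R=n^{-(1+\beta)/D}$ and $0<r\le\xi R$.

Part (a) is the argument of Ingster (1993). Part (b) uses the heavy points of Batu et al. (2013) and Chan et al. (2014). Part (c) uses moment matching, as in Lepski et al. (1999) and Canonne et al. (2022). Part (d) is the main construction.

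For (a)–(c), we give points weights of total at least one, and $\mu$ is obtained by normalizing them. A point of weight $w$ receives a Poisson number of labels with mean $2nw$. With probability $1-o(1)$, these data supply a sample of size $n$.

Consider one point, with Poisson mean $m$ and with $f$ drawn from a law $\pi$. Its likelihood ratio with respect to $f=0$ is $\ell_\pi=\int\prod_i(1+fy_i)\,d\pi$. Products of distinct fair signs are orthonormal, so

$$E_0(\ell_\pi-\ell_{\pi'})^2=\sum_{i\ge1}\frac{m^i}{i!}\Big(\int f^i\,d\pi-\int f^i\,d\pi'\Big)^2.\tag{13}$$

By (R), for small $r$ the unit ball around $x_1$ contains $N\asymp r^{-D}$ points at mutual distance at least $2r$. The points in (a)–(c) are chosen in this ball.

*Proof of (a).* Give each of these points weight $1/N$, so that $m=2n/N$. Let $f=0$ under the first prior. Under the second, let $f=\pm r$ with independent fair signs. By (13), the $\chi^2$ divergence is

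$$\cosh(mr^2)^N-1\le\exp(Cn^2r^{D+4})-1 .$$

This is small when $r=\xi n^{-2/(D+4)}$.

*Proof of (b).* Take $r=6\xi n^{-3/(2D+4)}$, so that $m=2n/N\to0$. Modify both priors of (a). Each point is independently made *heavy* with probability $n/N$, and a heavy point has weight $1/n$ and $f=0$. With probability $1-o(1)$, the total weight is at most $3$ and the other points carry weight at least $1/2$. Then $\|f\|_1\ge r/6$ under the second prior.

Given $j$ labels at a point that is not heavy, their $\chi^2$ divergence is zero for $j<2$ and at most $2^jr^4$ otherwise. Bound the probabilities under the first prior from below by the contribution of the heavy case. The divergence at one point is then at most

$$\sum_{j\ge2}\frac{(m^j/j!)^2\,2^jr^4}{(m/2)\,e^{-2}2^j/j!}\lesssim m^3r^4 .$$

The points are independent, and $Nm^3r^4\lesssim n^3r^{2D+4}$ is small. This proves (b).

*Two tools.* Fix an integer $q>2/\beta$, with $q\ge2$. For $0<r\le u$, there are numbers $z_1,\dots,z_q$ such that every even polynomial $Q$ of degree at most $2q$ satisfies

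$$Q(r)-Q(0)=\sum_{i=1}^qz_i\,\big(Q(iu/q)-Q(0)\big),\qquad|z_i|\lesssim(r/u)^2.\tag{14}$$

This is Lagrange interpolation of $(Q(v)-Q(0))/v^2$, which is a polynomial of degree less than $q$ in $v^2$.

Next, let $\pi^\circ$ and $\pi$ be probability measures. Let $\omega=\omega^+-\omega^-$ be a signed measure whose two parts have the same mass $w\le1$. Define

$$\pi_0=\frac{\pi^\circ+\omega^+}{1+w},\qquad\pi_1=\frac{\pi+\omega^-}{1+w}.\tag{15}$$

If a function has the same integral under $\pi-\pi^\circ$ as under $\omega$, then it has the same mean under $\pi_0$ and $\pi_1$.

*Proof of (c).* Use $N\asymp R^{-D}$ points of equal weight, at mutual distance at least $2R$. Then $mR^2\lesssim n^{-\beta}$. Write $U_v$ for the uniform law on $\{-v,v\}$. Take (14) with $u=R$, and apply (15) to

$$\pi^\circ=U_0,\qquad\pi=U_r,\qquad\omega=\sum_iz_i(U_{iR/q}-U_0).$$

Here $w\lesssim(r/R)^2$, so $w\le1$ for small $\xi$. Draw the values of $f$ independently from $\pi_0$ or from $\pi_1$.

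The two laws are supported on $[-R,R]$ and have the same first $2q$ moments. By (13), the total variation distance at one point is $\lesssim n^{-\beta q}$. Its sum over the $N\lesssim n$ points is $o(1)$.

Under $\pi_0$, the mean of $\|f\|_1$ is $\lesssim r^2/R$, and Markov's inequality applies. Under $\pi_1$, with probability $1-o(1)$, at least a third of the points have $|f|=r$. This proves (c).

*Proof of (d).* We imitate a weak, rapidly oscillating signal by rare regions where the mass sits on a few points. Points that are far from the rest of the support may carry a large value of $f$ without violating (H). The marginal and the labels must therefore be perturbed together. For lower bounds that exploit an unknown design in variance estimation, see Aronow and Lopatto (2026).

Choose $M\asymp R^{-D}=n^{1+\beta}$ centers at mutual distance at least $4R$. Within distance $R$ of each center, choose a *group* $G$ of $k\asymp(R/r)^D$ points at mutual distance at least $2r$. Distinct groups are at distance at least $2R$.

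By (R), for $r\le u\le2R$, the number of points of $G$ within distance $u$ of a given one is $\lesssim(u/r)^D$. Summing over dyadic $u$ gives

$$\frac1k\sum_{y\in G\setminus\{x\}}\frac1{\rho(x,y)}\lesssim\frac1R\qquad(x\in G).\tag{16}$$

A *configuration* is a probability law $\nu$ on $G\times\{-1,1\}$ whose conditional mean $f$ is bounded by $R$ and is 1-Lipschitz on the support of its marginal. Its *cost* is $E_\nu|f|$. Choosing one configuration per group, each with weight $1/M$, gives an admissible problem. The norm $\|f\|_1$ is then the average cost.

Let $\sigma$ be a uniformly random sign function on $G$. Let $\pi$ be the law of the configuration with uniform marginal and $f=r\sigma$. Let $\pi^\circ$ be the point mass at the configuration with uniform marginal and $f=0$. We construct a signed measure $\omega$ on configurations such that

$$\int\nu^{\otimes q}\,d(\pi-\pi^\circ)=\int\nu^{\otimes q}\,d\omega,\qquad\int d|\omega|\lesssim\frac1k,\qquad\int\operatorname{cost}\,d|\omega|\lesssim\frac{r^2}{kR}.\tag{17}$$

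For $\mathbf x=(x^1,\dots,x^q)\in G^q$ and $0\le v\le R$, let $\nu_i$ be the law of an observation at $x^i$ whose label has mean $v\sigma(x^i)$. Put

$$Q_{\mathbf x}(v)=E_\sigma\operatorname{Sym}(\nu_1\otimes\dots\otimes\nu_q),$$

where $\operatorname{Sym}$ averages over the permutations of the factors. This is an even, measure-valued polynomial in $v$ of degree at most $q$. It is constant when the entries of $\mathbf x$ are distinct, because the labels are then independent fair signs.

Let $\mathbf x$ be uniform on $G^q$, and let $\mathcal E$ be the event that it has a repeated entry. The left side of the identity in (17) equals

$$E_{\mathbf x}\big[\mathbf 1_{\mathcal E}\,(Q_{\mathbf x}(r)-Q_{\mathbf x}(0))\big].\tag{18}$$

Let $u_{\mathbf x}$ be half the least distance between distinct entries of $\mathbf x$, or $R$ if all entries coincide. Then $r\le u_{\mathbf x}\le R$. Apply (14) to $Q_{\mathbf x}$ with $u=u_{\mathbf x}$. It expresses the difference in (18) through values $Q_{\mathbf x}(v)$ with $0\le v\le u_{\mathbf x}$, with coefficients $O((r/u_{\mathbf x})^2)$.

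We expand each such value by polarization. This is a way of writing a finitely exchangeable law as a signed mixture of product laws (see Janson et al., 2016):

$$\operatorname{Sym}(\nu_1\otimes\dots\otimes\nu_q)=\frac1{q!}\sum_{\emptyset\ne H\subseteq\{1,\dots,q\}}(-1)^{q-|H|}\,|H|^q\Big(\frac1{|H|}\sum_{i\in H}\nu_i\Big)^{\otimes q}.$$

Each average on the right is supported on entries of $\mathbf x$. Since $v\le u_{\mathbf x}$, it is a configuration, and its cost is $v$. Substituting in (18) defines $\omega$. We obtain

$$\int d|\omega|\lesssim\Pr(\mathcal E)\lesssim\frac1k,\qquad\int\operatorname{cost}\,d|\omega|\lesssim r^2\,E\big[\mathbf 1_{\mathcal E}/u_{\mathbf x}\big].$$

A given pair of entries coincides with probability $1/k$. Condition on this and delete one of the two. The remaining entries are independent and uniform, so (16) bounds the conditional mean of $1/u_{\mathbf x}$ by $O(1/R)$. A union bound over pairs completes the proof of (17).

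Comparing total masses in (17) shows that $\omega$ has total mass zero. For small $\xi$, the number $k$ is large, so $w\le1$. In each group, independently, draw a configuration from the law $\pi_0$ or $\pi_1$ given by (15).

The groups in which the observations fall have the same law under both priors. Given these groups, the samples have the same law unless some group receives more than $q$ observations. That event has probability at most

$$M(n/M)^{q+1}\lesssim n^{1-\beta q}=o(1).$$

Under the first prior, $E\|f\|_1\lesssim r^2/(kR)\asymp r^{D+2}/R^{D+1}$, and Markov's inequality applies. Under the second, with probability $1-o(1)$, at least a third of the groups have cost $r$. This proves (d).

*Hard problems.* Let $(s',t)$ be confusable, with $s'\le\min\{s,t/2\}$. Under the first prior, $I$ contains the true Bayes risk with probability at least $0.9$. With probability at least $0.8$, it also contains a Bayes risk corresponding to $\|f\|_1\ge t$. So on some problem with $\gamma\le s$, we have $|I|\ge t/(2c)$ with probability at least $0.7$.

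It remains to find such a pair with $t\gtrsim n^{-\beta/2}W_n(s)$. We treat the terms of $W_n(s)$ in turn.

- Pairs (a) and (b) give $\tau$, whose first term dominates when $D\le4$. This also settles $s=0$.
- Pair (c), with $r$ a small multiple of $\min\{\sqrt{sR},R\}$, gives $\min\{\sqrt{s\varepsilon},\varepsilon\}$.
- The remaining term equals $\delta(s/\delta)^{1/(D+2)}$. If $s\ge\delta$, it is at most $\min\{\sqrt{s\varepsilon},\varepsilon\}$. If $s\le\delta$ and $D\le4$, it is at most $\delta\le\tau$. If $s\le\delta$ and $D>4$, use (d) with $r$ a small multiple of $(\min\{s,R\}R^{D+1})^{1/(D+2)}$.

This proves the first assertion, uniformly in $s$.

*Easy problems.* Put $\chi(x)=(1-\rho(x,x_0)/2)_+$. Replace the vector $a$ in (12) by

$$(1-\chi)\,a+\chi\,(1,0,\dots,0).$$

This preserves (H), because $\chi$ and each $a_i$ are $\frac12$-Lipschitz. It makes the class at $x_0$ certain and changes nothing in the unit ball around $x_1$.

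Suppose that $np$ exceeds a large constant. Give mass $1-p$ to $x_0$. Give mass $p$ to construction (c), built for sample size $n'=\lceil2np\rceil$ with $r$ a small multiple of $R$. With probability at least $0.99$, at most $n'$ observations fall outside $x_0$. All the resulting problems have $P^*\le p$, and the Bayes risks under the two priors differ by

$$\gtrsim p\,(np)^{-(1+\beta)/(D+2)}\gtrsim n^{-\beta/2}V_n(p).$$

The argument used for hard problems now applies.

If $np$ is bounded, then $V_n(p)\lesssim1/n$. Compare the problem concentrated at $x_0$ with the one in which mass $1/(20n)$ is moved to $x_1$, with $f=0$. Their samples are within $0.05$ in total variation. The first has $P^*=0$ and the second has $P^*\gtrsim1/n$. The same argument finishes the proof. $\square$

We now return to inequality (1). Let $\kappa_n$ be the infimum of the numbers $\kappa$ for which some statistic $P$ of $\boldsymbol S$ satisfies (1), with probability at least $0.9$, on every problem satisfying (H).

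**Corollary 5.** *Assume (R). Then $\kappa_n=n^{-\theta+o(1)}$, where*

$$\theta=\begin{cases}\dfrac2{D+4},&D\le4,\\[2mm]\dfrac3{2D+4},&4\le D\le3+\sqrt{13},\\[2mm]\dfrac{D+1}{D^2},&D\ge3+\sqrt{13}.\end{cases}$$

*The bound $\kappa_n\lesssim n^{-\theta}$ needs only (C). In contrast, under (R), if the expected risk of a classification rule satisfies (1) on every problem satisfying (H), then $\kappa\gtrsim n^{-1/D}$.*

**Proof.** The exponent $\theta$ is the minimum of the three displayed expressions.

For the upper bound, let $P$ be the right endpoint of the interval in Theorem 3, with $\eta=0.1$. On the event used in that proof, $0\le L_*\le\Gamma\le\gamma$. If $L_*\ge\gamma^2$, then (2) holds. Otherwise (5) gives

$$\gamma\lesssim\gamma^2+\gamma\sqrt\varepsilon+(\gamma^2\delta/n)^{1/(D+2)}+\tau .$$

Let $\gamma_0$ be a small constant. If $\gamma\le\gamma_0$, the first two terms can be absorbed, and

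$$\gamma\lesssim\tau+(\delta/n)^{1/D}\lesssim n^{-\theta}.$$

The left side of (2) is then nonpositive for $\kappa=Cn^{-\theta}$, so (2) holds.

If $\gamma>\gamma_0$, Young's inequality gives

$$P-P^*\le CV_n(P^*)\le\gamma_0P^*+C'/n.$$

The right side of (1) equals $P^*+\gamma P^*+\kappa\gamma$, so (1) holds again.

For the lower bound, let $(s,t)$ be confusable with $s\le t^2/(4c)$, and put $t'=t/(c-1)$. Suppose that $\kappa\le t'/4$. By (2), with probability at least $0.9$, we have $\Gamma\le t'^2/4$ under the first prior and $\Gamma\ge t'^2/2$ under the second. This contradicts confusability, so $\kappa_n\gtrsim t$. Apply this to (a) and, when $D>4$, to (b) and to (d) with $r$ a small multiple of $R^{(D+1)/D}$. Since $\beta$ is arbitrary, $\kappa_n\ge n^{-\theta-o(1)}$.

Finally, consider any classification rule under the second prior of (a), now with $r$ a small multiple of $\delta$. Here $\gamma=r/(c-1)$. Code the rule's prediction at $x$ by $g(x)=1$, $-1$ or $0$, for class 1, class 2 or any other class. Its expected risk, averaged over the prior, corresponds to $\Gamma=E[f(X)g(X)]/(c-1)$.

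Given $j$ labels at $x$, their laws under $f(x)=r$ and $f(x)=-r$ are within $jr$ in total variation. The other labels are independent of $f(x)$. Hence $E[f(X)g(X)]\le r^2n/N$. Since $n/N\lesssim nr^D$ is small, some problem has $\Gamma\le\gamma^2/2$. Then (2) forces $\kappa\ge\gamma/4\gtrsim\delta$. $\square$

For example, take Lipschitz class probabilities on a cube of dimension $D=8$. Table 1 gives the optimal length of the interval.

*Table 1. Optimal length for $D=8$, up to factors $n^{o(1)}$.*

| Advantage $\gamma$ | Length |
|---|---|
| $\gamma\le n^{-3/8}$ | $n^{-3/20}$ |
| $n^{-3/8}\le\gamma\le n^{-5/32}$ | $\gamma^{1/10}\,n^{-9/80}$ |
| $n^{-5/32}\le\gamma\le n^{-1/10}$ | $\gamma^{1/2}\,n^{-1/20}$ |
| $n^{-1/10}\le\gamma\le1/2$ | $n^{-1/10}$ |
| $\gamma\ge1/2$ | $(P^*)^{9/10}\,n^{-1/10}+1/n$ |

The second row is the regime of Step 5 and construction (d). It is present exactly when $D>2+2\sqrt2$. In this example it yields the optimal penalty $n^{-9/64+o(1)}$, whereas every classification rule has a penalty at least of order $n^{-1/8}$.

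## 4. Conclusion

We have determined, at the level of exponents, what a finite sample can establish about the Bayes risk when only Hölder continuity of the class probabilities is known. Nock and Sebban (2001) observed that the cost of a finite sample decreases on hard problems. Theorems 3 and 4 give the optimal rate of this decrease, and Corollary 5 gives the optimal penalty in their inequality. No covariance hypothesis is needed.

The order $n^{-1/D}$ of their penalty cannot be improved by changing the classifier. For $D>4$, it can be improved by a statistic that is not the risk of a classifier. This is a geometric instance of the principle that estimating the best risk can be easier than attaining it (Jiao et al., 2019).

The results leave the factors $n^{o(1)}$ undetermined, and the constants, which depend on $c$ and $D$, have not been optimized. The lower bounds use the freedom to choose an irregular marginal. They do not settle the case where the observations are known to have a bounded density.
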